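\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Bilateral Random Projections at the Target Rank:\\ Sharp Spectral Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bilateral random projections (BRP) approximate a matrix $X$ by a matrix of rank $r+p$, and Zhou and Tao compared the spectral error with the optimal rank-$r$ error $\lambda_{r+1}$. We prove that their deterministic bound holds unchanged after the output is truncated to rank $r$. This follows from the inequality
$\|X-[XP]_r\|^2\le\lambda_{r+1}^2+\|[X]_r(I-P)\|^2$,
which we establish for every orthogonal projector $P$; here $[\cdot]_r$ is the truncated SVD. Earlier truncation bounds lose a constant factor, use a Frobenius norm in the last term, or need a singular value gap. For the power scheme we obtain deterministic, average and deviation bounds at rank $r$ without a gap, and they give the required number of matrix products with the correct leading constant. We also find the exact worst-case tail probability of the untruncated error for every number of products, which answers a question of Witten and Cand\`es.
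\end{abstract}

\section{Introduction}

\noindent A randomized method for rank-$r$ approximation usually has two stages. It projects the matrix onto a random subspace of dimension $r+p$, and then discards $p$ directions by a small SVD. The randomized SVD \cite{HMT} and the bilateral random projections (BRP) of Zhou and Tao \cite{ZT} are two ways to carry out the first stage.

Let $X=U_1\Lambda_1V_1^T+U_2\Lambda_2V_2^T$ be an SVD split after the $r$ largest of the singular values $\lambda_1\ge\lambda_2\ge\cdots$. Write $\|\cdot\|$ for the spectral norm and $[\cdot]_r$ for a rank-$r$ truncated SVD, with ties broken arbitrarily. The main theorem of \cite{ZT} states that the BRP approximation $L$ built from a test matrix $A_1$ satisfies
\begin{equation}\label{E:ZT}
\|X-L\|^2\le\left\|\Lambda_2^2(V_2^TA_1)(V_1^TA_1)^\dagger\Lambda_1^{-1}\right\|^2+\lambda_{r+1}^2 .
\end{equation}
However, $L$ has rank $r+p$. The rank-$r$ output is $L_r=[L]_r$, whose error is at least that of $L$ and is not covered by (\ref{E:ZT}).

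The first stage has been analyzed closely. For the randomized SVD, Witten and Cand\`es \cite{WC} found the worst-case distribution of the spectral error, and Epperly and Webber \cite{EW} found the sharp mean squared Frobenius error. Tropp and Webber \cite{TW} give explicit spectral bounds with power iterations, and Wang and Townsend \cite{WT} bound the subspace angles. Witten and Cand\`es asked whether their bound for power iterations is tight \cite[Section 1.5]{WC}.

Less is known about the second stage. Halko, Martinsson and Tropp proved $\|X-L_r\|\le\lambda_{r+1}+\|X-L\|$. They remarked that truncation seems less harmful than this and that an explanation was missing \cite[Theorem 9.3, Remark 9.1]{HMT}; see \cite{Jia} for a refinement. The argument of \cite{BDM} loses a factor $\sqrt2$, and the bounds of \cite{Saibaba} need a gap between $\lambda_r$ and $\lambda_{r+1}$. The closest result to ours is Gu's inequality \cite[(3.7)]{Gu}: for an orthogonal projector $P$,
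\begin{equation}\label{E:Gu}
\|X-[XP]_r\|^2\le\lambda_{r+1}^2+\|[X]_r(I-P)\|_F^2 .
\end{equation}
Gu notes that the mixture of norms may weaken the result \cite[Remark 3.4]{Gu}. The analysis of Musco and Musco \cite{MM}, which reaches error $(1+\varepsilon)\lambda_{r+1}$ at rank $r$ in $O(\varepsilon^{-1}\log n)$ power iterations for a matrix with $n$ columns, also passes through the Frobenius norm.

We show that the Frobenius norm in (\ref{E:Gu}) can be replaced by the spectral norm, with the same constant. This reduces the last term by a factor of up to $r$, and it implies that $L_r$ satisfies (\ref{E:ZT}). We then prove rank-$r$ bounds for the power scheme that need no gap, and we match them with an exact worst-case formula for $L$. With $p=r+1$ and $n/r\to\infty$, the number of products needed for error $(1+\varepsilon)\lambda_{r+1}$ is
\[
(1+o(1))\,\frac{\log(n/r)}{2\log(1+\varepsilon)},
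\]
whether or not the output is truncated.

Three worked examples close the paper. One of them shows that the matrix root in the power scheme of \cite{ZT} does not satisfy the bounds stated there, which is why we use a projection in its place.

\section{BRP based approximation of rank $r$}

Throughout, $X$ is a real $m\times n$ matrix with $m\ge n$ and rank larger than $r$. We take $r\ge1$, $p\ge0$ and $r+p<n$. The orthogonal projector onto the range of a matrix $Y$ is $\mathcal P_Y$.

\subsection{Closed form and truncation}

From $A_1\in\mathbb R^{n\times(r+p)}$, BRP computes $A_2=XA_1$, $Y_2=X^TA_2$ and $Y_1=XY_2$. Since $A_2^TY_1=Y_2^TY_2$, its closed form is a projection:
\[
L=Y_1(A_2^TY_1)^\dagger Y_2^T=X\mathcal P_{Y_2}.
\]
If $Q$ is an orthonormal basis of the range of $Y_2$, then $L_r=[XQ]_rQ^T$. The product $XQ$ takes the place of $Y_1$. Truncation therefore costs $O(m(r+p)^2)$ flops and no further product with $X$.

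\subsection{Power scheme}

For an integer $s\ge1$ and a test matrix $A$ with $r+p$ columns, define
\begin{equation}\label{E:scheme}
Y=\begin{cases}(X^TX)^{s/2}A,&s\text{ even},\\ (X^TX)^{(s-1)/2}X^TA,&s\text{ odd},\end{cases}
\qquad L=X\mathcal P_Y,\qquad L_r=[L]_r .
\end{equation}
This is standard subspace iteration with $s+1$ products. The case $s=1$ is the randomized SVD of $X^T$, and $s=2$ is BRP.

The power scheme of \cite{ZT} applies BRP to $\tilde X=(XX^T)^qX$ and takes the $(2q+1)$th root of the singular values of the result. Its row space is the range of $Y$ with $s=4q+2$. Formula (\ref{E:scheme}) keeps this row space and uses $4q+3$ products instead of $6q+3$.

\section{Approximation error bounds}

Let $X=U\Lambda V^T$ be the thin SVD. The matrix $Y$ in (\ref{E:scheme}) equals $V\Lambda^sG$, where $G=V^TA$ for even $s$ and $G=U^TA$ for odd $s$. Let $G_1$ consist of the first $r$ rows of $G$, and $G_2$ of the other $n-r$ rows. We assume that $G_1$ has full row rank, and put
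\[
T=G_2R,\qquad\text{where $R$ is any matrix with }G_1R=I .
\]
The usual choice is $R=G_1^\dagger$. If $A$ is standard Gaussian, then so is $G$, and the rank assumption holds almost surely. All proofs are in Section \ref{S:proof}.

\begin{theorem}\label{T:det}
{\rm\textbf{(Deterministic bound at rank $r$)}}
Every orthogonal projector $P$ on $\mathbb R^n$ satisfies
\begin{equation}\label{E:main}
\|X-[XP]_r\|^2\le\lambda_{r+1}^2+\|[X]_r(I-P)\|^2 .
\end{equation}
Consequently, for every $s\ge1$,
\begin{equation}\label{E:det}
\|X-L\|^2\le\|X-L_r\|^2\le\lambda_{r+1}^2+\left\|\Lambda_2^sT\Lambda_1^{1-s}\right\|^2 .
\end{equation}
For BRP, where $s=2$, we also have
\begin{equation}\label{E:brp}
\|X-L_r\|^2\le\lambda_{r+1}^2+\tfrac12\left\|\Lambda_2^2T\right\| .
\end{equation}
\end{theorem}

For $s=2$ and $R=G_1^\dagger$, the right side of (\ref{E:det}) is that of (\ref{E:ZT}). For $s=1$ it is the structural bound of \cite[Theorem 9.1]{HMT}. So every estimate derived from either bound is valid at rank $r$, whatever the distribution of the test matrix.

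The bound (\ref{E:det}) improves slowly with $s$ when $\lambda_r$ is close to $\lambda_{r+1}$. For that case we introduce
\[
c_s=\frac{(s-1)^{s-1}}{s^s},\qquad
D=\Lambda_2^s\left[I+s\left(I-\Lambda_2^2/\lambda_{r+1}^2\right)\right]^{1/2},
\]
with $c_1=1$. For $s\ge2$ we have $1/({\rm e}s)\le c_s\le1/(2s)$. Also $\|D\|=\lambda_{r+1}^s$, because $b^s(1+s(1-b))\le b^s(2-b)^s\le1$ for $0\le b\le1$.

\begin{theorem}\label{T:power}
{\rm\textbf{(Deterministic bounds, power scheme)}}
For every $s\ge1$,
\begin{align}
\|X-L\|^{2s-2}\left(\|X-L\|^2-\lambda_{r+1}^2\right)&\le c_s\|\Lambda_2^sT\|^2,\label{E:powerL}\\
\|X-L_r\|^{2s}&\le\lambda_{r+1}^{2s}+4\|DT\|^2.\label{E:powerLr}
\end{align}
\end{theorem}

The usual reduction to $s=1$ \cite[Theorem 9.2]{HMT} gives $\|X-L\|^{2s}\le\lambda_{r+1}^{2s}+\|\Lambda_2^sT\|^2$, which (\ref{E:powerL}) implies. That reduction does not apply to $L_r$, because the retained directions change when $\Lambda$ is replaced by $\Lambda^s$.

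For Gaussian test matrices the two theorems yield average and deviation bounds. Let $\kappa={\rm e}\sqrt{(r+p)/(p^2-1)}$.

\begin{theorem}\label{T:avg}
{\rm\textbf{(Average bound at rank $r$)}}
If $A$ is standard Gaussian and $p\ge2$, then
\[
\mathbb E\|X-L_r\|^2\le\lambda_{r+1}^2+
\left(\frac{\lambda_{r+1}^s\|\Lambda_1^{1-s}\|_F}{\sqrt{p-1}}+\frac{\kappa\|\Lambda_2^s\|_F}{\lambda_r^{s-1}}\right)^2 .
\]
\end{theorem}

\begin{theorem}\label{T:avgpower}
{\rm\textbf{(Average bound, power scheme)}}
If $A$ is standard Gaussian and $p\ge2$, then
\[
\mathbb E\|X-L_r\|^{2s}\le\lambda_{r+1}^{2s}+4\left(\sqrt{\frac r{p-1}}\,\lambda_{r+1}^s+\kappa\|D\|_F\right)^2 .
\]
For $p=r+1$, the right side is at most $65(n/r)\lambda_{r+1}^{2s}$.
\end{theorem}

\begin{theorem}\label{T:dev}
{\rm\textbf{(Deviation bounds at rank $r$)}}
Let $A$ be standard Gaussian, $p\ge4$ and $u,t\ge1$. For a matrix $S$ put
\[
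\nu(S)=t\sqrt{\frac{12r}p}\,\|S\|+t\,\frac{{\rm e}\sqrt{r+p}}{p+1}\left(\|S\|_F+u\|S\|\right).
\]
Each of the inequalities
\[
\|X-L_r\|^2\le\lambda_{r+1}^2+\frac{\nu(\Lambda_2^s)^2}{\lambda_r^{2s-2}},\qquad
\|X-L_r\|^{2s}\le\lambda_{r+1}^{2s}+4\nu(D)^2
\]
fails with probability at most ${\rm e}^{-u^2/2}+4t^{-p}+t^{-(p+1)}$.
\end{theorem}

The last theorem shows how sharp the deterministic bounds are. For $w\in\mathbb R^n$, write $w^{(1)}$ for its first $r$ coordinates and $w^{(2)}$ for the rest. Define
\begin{equation}\label{E:Z}
Z=\max\left\{\|w^{(1)}\|^2/\|w^{(2)}\|^2:\ G^Tw=0,\ w\ne0\right\}.
\end{equation}
For Gaussian $G$, the distribution of $Z$ depends only on $n$, $r$ and $p$.

\begin{theorem}\label{T:worst}
{\rm\textbf{(Worst-case error)}}
Let $A$ be standard Gaussian. For $t>1$, let $F(t)$ be the supremum over $X$ of $\Pr\{\|X-L\|^2>t\lambda_{r+1}^2\}$, and define $F_r(t)$ in the same way for $L_r$. Then, for every $s\ge1$,
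\[
F(t)=\Pr\left\{c_sZ>t^{s-1}(t-1)\right\},\qquad
F(t)\le F_r(t)\le\Pr\left\{4Z>t^s-1\right\}.
\]
Moreover, $F_r(t)=F(t)$ when $s=1$, and $F_r(t+\frac12)\le F(t)$ when $s=2$.
\end{theorem}

The formula for $F$ with $s=1$ is due to Witten and Cand\`es \cite[Theorem 1.2]{WC}, whose variable $W$ is distributed as $\sqrt{1+Z}$. Their bound for power iterations reads $F(t)\le\Pr\{Z>t^s-1\}$. Theorem \ref{T:worst} replaces $t^s-1$ by the exact threshold, which is at least twice as large for $s\ge2$.

The identity $F_r=F$ says that truncation leaves the worst case of the randomized SVD unchanged. It also shows that the coefficient of the last term of (\ref{E:main}) cannot be lowered. For BRP, truncation moves the worst-case quantiles of the squared error by at most $\frac12\lambda_{r+1}^2$.

\section{Proofs of error bounds}\label{S:proof}

All the bounds are invariant under scaling and orthogonal changes of basis. We may therefore assume that $X=\Lambda$ and $\lambda_{r+1}=1$. Put
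\[
v_i=\lambda_i^2-1,\qquad \Delta={\rm diag}(v_i),\qquad J={\rm diag}(\max\{v_i,0\}).
\]
Then $v_i\ge0$ for $i\le r$ and $v_i\le0$ for $i>r$.

Let $P$ be an orthogonal projector with range $\mathcal S$. We have $[XP]_r=XP_{\mathcal K}$, where $P_{\mathcal K}$ projects onto a subspace $\mathcal K\subseteq\mathcal S$ spanned by $r$ leading eigenvectors of the compression of $\Lambda^2$ to $\mathcal S$. If $\dim\mathcal S<r$, take $\mathcal K=\mathcal S$. The discarded directions form the subspace $\mathcal Y=\mathcal S\cap\mathcal K^\perp$, and $\mathcal K^\perp=\mathcal Y\oplus\mathcal S^\perp$. Define
\[
\Gamma y=-P\Delta y\qquad(y\in\mathcal Y).
\]
Since $\mathcal Y$ is spanned by the remaining eigenvectors of the compression, $\Gamma$ is a symmetric operator on $\mathcal Y$. Cauchy's interlacing theorem gives $\Gamma\succeq0$. Finally, let
\[
\rho=\max\{x^TJx:\ x\in\mathcal K^\perp,\ \|x\|=1\}.
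\]
From $\mathcal S^\perp\subseteq\mathcal K^\perp$ and $\Lambda^2\preceq I+J$ we get
\begin{equation}\label{E:rho}
\|X-XP\|^2\le\|X-[XP]_r\|^2\le1+\rho .
\end{equation}

For the scheme (\ref{E:scheme}), $\mathcal S$ is the range of $\Lambda^sG$. Multiplying $G^T\Lambda^sw=0$ by $R^T$ gives
\begin{equation}\label{E:graph}
\Lambda_1^sw^{(1)}=-T^T\Lambda_2^sw^{(2)}\qquad\text{for all }w\in\mathcal S^\perp .
\end{equation}

\subsection{Proof of Theorem \ref{T:det}}

The following lemma controls the discarded directions without a gap.

\begin{lemma}\label{L:key}
Let $J\succeq0$ and $C\succeq0$, and suppose that $z^TCz\le\epsilon\|z\|^2$ for all $z$ in the range of $J$, where $\epsilon\ge0$. Let $\mathcal N$ be spanned by eigenvectors of $J-C$ with nonpositive eigenvalues. Then $\xi^TJ\xi\le\epsilon\|\xi\|^2$ for all $\xi\in\mathcal N$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal N\ne\{0\}$ and that the maximum $\eta$ of $\xi^TJ\xi$ over unit vectors in $\mathcal N$ is positive. Take a maximizer $\xi$, and put $z=J\xi$ and $\gamma=-\xi^T(J-C)\xi\ge0$.

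The projection of $z$ onto $\mathcal N$ is $\eta\xi$. Hence $\|z\|\ge\eta$ and, since $(J-C)\xi\in\mathcal N$, also $z^T(J-C)\xi=-\eta\gamma$. Therefore
\[
z^TC\xi=\|z\|^2+\eta\gamma,\qquad \xi^TC\xi=\eta+\gamma .
\]
The Cauchy--Schwarz inequality for the form $C$ now gives
\[
\|z\|^2\,\eta(\eta+\gamma)\le\left(\|z\|^2+\eta\gamma\right)^2\le(z^TCz)(\xi^TC\xi)\le\epsilon\|z\|^2(\eta+\gamma).
\]
Thus $\eta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:det}]
Let $\epsilon=\|[X]_r(I-P)\|^2$. This is the least nonnegative number such that
\begin{equation}\label{E:w}
\sum_{i\le r}\lambda_i^2w_i^2\le\epsilon\|w\|^2\qquad(w\in\mathcal S^\perp).
\end{equation}

We apply Lemma \ref{L:key} with
\[
C=\Lambda(I-P)\Lambda+(J-\Delta)\succeq0,\qquad \mathcal N=\Lambda\mathcal Y .
\]
A vector $z$ in the range of $J$ is supported on the first $r$ coordinates, so $z^TCz=\|(I-P)[X]_r^Tz\|^2\le\epsilon\|z\|^2$. Next, $J-C=\Lambda P\Lambda-I$, so $(J-C)\Lambda y=-\Lambda\Gamma y$ for $y\in\mathcal Y$. Applying this to an eigenbasis of $\Gamma$ shows that $\mathcal N$ is as the lemma requires. Since $\|\Lambda y\|^2=\|y\|^2-y^T\Gamma y$, the lemma yields
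\begin{equation}\label{E:y}
\sum_{i\le r}v_i\lambda_i^2y_i^2\le\epsilon\|\Lambda y\|^2\le\epsilon\|y\|^2\qquad(y\in\mathcal Y).
\end{equation}

Write $x\in\mathcal K^\perp$ as $y+w$ with $y\in\mathcal Y$ and $w\in\mathcal S^\perp$. Because $\lambda_i^2=1+v_i$,
\[
v_i\lambda_i^2y_i^2+\lambda_i^2w_i^2-v_i(y_i+w_i)^2=(v_iy_i-w_i)^2\ge0 .
\]
Summing over $i\le r$ and using (\ref{E:w}) and (\ref{E:y}), we obtain
\[
x^TJx\le\epsilon\left(\|y\|^2+\|w\|^2\right)=\epsilon\|x\|^2 .
\]
So $\rho\le\epsilon$, and (\ref{E:rho}) proves (\ref{E:main}).

For the scheme (\ref{E:scheme}), identity (\ref{E:graph}) gives $\|\Lambda_1w^{(1)}\|\le\|\Lambda_2^sT\Lambda_1^{1-s}\|\,\|w\|$ on $\mathcal S^\perp$. This bounds $\epsilon$ and proves (\ref{E:det}). When $s=2$, it also gives
\[
\|\Lambda_1w^{(1)}\|^2\le\|w^{(1)}\|\,\|\Lambda_1^2w^{(1)}\|
\le\|\Lambda_2^2T\|\,\|w^{(1)}\|\,\|w^{(2)}\|\le\tfrac12\|\Lambda_2^2T\|\,\|w\|^2,
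\]
which proves (\ref{E:brp}).
\end{proof}

\subsection{Proof of Theorem \ref{T:power}}

We use the notation
\[
\Phi(w)=\sum_{i\le r}\lambda_i^{2s}w_i^2,\qquad \delta=\|DT\|^2,\qquad
h=\frac{1+\rho}s,\qquad a=\rho+h .
\]
A scalar added to an operator stands for a multiple of the identity. Two lemmas prepare the proof of (\ref{E:powerLr}). The first concerns $\mathcal S^\perp$, and the second concerns $\mathcal Y$.

\begin{lemma}\label{L:w}
If $w\in\mathcal S^\perp$, $y\in\mathcal Y$ and $x=w+(a-\Delta)y$, then
\[
\Phi(w)\le\delta\left[\|x\|^2-a\,y^T(h+\Gamma)y\right].
\]
\end{lemma}

\begin{proof}
The diagonal entries of $D$ are $\lambda_i^s(1-sv_i)^{1/2}$ for $i>r$. By (\ref{E:graph}) and $a\ge1/s$,
\begin{equation}\label{E:weighted}
\Phi(w)\le\delta\sum_{i>r}\frac{w_i^2}{1-sv_i}\le\delta\sum_{i>r}\frac{a\,w_i^2}{a-v_i}.
\end{equation}
Put $b_i=2aw_iy_i+a(a-v_i)y_i^2$. Expanding $x_i=w_i+(a-v_i)y_i$ gives
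\begin{align*}
x_i^2&\ge\frac{a\,x_i^2}{a-v_i}=\frac{a\,w_i^2}{a-v_i}+b_i&&(i>r),\\
x_i^2&=(x_i-ay_i)^2-av_iy_i^2+b_i\ge-av_iy_i^2+b_i&&(i\le r).
\end{align*}
Since $w^Ty=0$, we have $\sum_{i=1}^nb_i=a\,y^T(a+\Gamma)y$. Since $y\in\mathcal K^\perp$, we have $\sum_{i\le r}v_iy_i^2\le\rho\|y\|^2$. Adding the $n$ inequalities therefore gives
\[
\sum_{i>r}\frac{a\,w_i^2}{a-v_i}\le\|x\|^2-a\,y^T(a-\rho+\Gamma)y .
\]
Substitute this into (\ref{E:weighted}).
\end{proof}

The next proof uses the classical integral solution of a Sylvester equation; see \cite[Section VII.2]{Bhatia}.

\begin{lemma}\label{L:y}
Let $g\ge\rho/2$ and $g>0$. For every $y\in\mathcal Y$,
\[
\sum_{i:\,v_i>g}\lambda_i^{2s}(v_i-g)y_i^2\le\frac\delta4\,y^T(\Gamma+2a)y .
\]
\end{lemma}

\begin{proof}
For $\tau\ge0$ define
\[
y(\tau)={\rm e}^{-\tau(\Gamma+g)}y\in\mathcal Y,\qquad
w(\tau)=(I-P)\Delta y(\tau)=(\Delta+\Gamma)y(\tau)\in\mathcal S^\perp .
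\]
Lemma \ref{L:w} applies to this pair with $x=(a+\Gamma)y(\tau)$. We have
\[
(a+\Gamma)^2-a(h+\Gamma)=\Gamma^2+a\Gamma+a\rho\preceq(\Gamma+g)(\Gamma+2a).
\]
Integrating in an eigenbasis of $\Gamma$, we find
\begin{equation}\label{E:energy}
\int_0^\infty\Phi(w(\tau))\,d\tau\le\frac\delta2\,y^T(\Gamma+2a)y .
\end{equation}

The derivative of $y(\tau)$ is $(\Delta-g)y(\tau)-w(\tau)$, and $y(\tau)$ is bounded. So for $v_i>g$,
\[
y_i=\int_0^\infty{\rm e}^{-\tau(v_i-g)}w_i(\tau)\,d\tau .
\]
The Cauchy--Schwarz inequality gives $2(v_i-g)y_i^2\le\int_0^\infty w_i(\tau)^2\,d\tau$. All these indices satisfy $i\le r$. Multiply by $\lambda_i^{2s}$, sum, and apply (\ref{E:energy}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:power}]
\emph{The untruncated bound.} For $t>0$, calculus gives
\begin{equation}\label{E:scalar}
\sup_{\mu>0}\,(\mu-t)\mu^{-s}=c_st^{1-s}.
\end{equation}
The supremum is attained at $\mu=st/(s-1)$ if $s\ge2$, and approached as $\mu\to\infty$ if $s=1$. Maximizations of this kind appear in the analysis of the power method in \cite{KW}.

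Let $t=\|X-L\|^2$. We may assume $t>1$. Choose a unit vector $w\in\mathcal S^\perp$ with $\|\Lambda w\|^2=t$. By (\ref{E:scalar}) and (\ref{E:graph}),
\[
(t-1)\|w^{(2)}\|^2\le\sum_{i\le r}(\lambda_i^2-t)w_i^2\le c_st^{1-s}\Phi(w)
\le c_st^{1-s}\|\Lambda_2^sT\|^2\|w^{(2)}\|^2 .
\]
Identity (\ref{E:graph}) also shows that $w^{(2)}\ne0$. This proves (\ref{E:powerL}).

\medskip
\emph{The truncated bound.} For $s=1$, (\ref{E:powerLr}) follows from (\ref{E:det}) and $D^2\succeq\Lambda_2^2$. Let $s\ge2$ and put $\theta=1+\rho=sh$. By (\ref{E:rho}) it suffices to prove $\theta^s\le1+4\delta$, and we may assume $\rho>0$. Set
\[
\eta=\tfrac12\min\{\rho,h\},\qquad g=\rho-\eta,\qquad \mathcal I=\{i:v_i>g\}.
\]

Take a unit vector $x\in\mathcal K^\perp$ with $x^TJx=\rho$. Since $Px\in\mathcal Y$, we can define
\[
y=(a+\Gamma)^{-1}Px\in\mathcal Y,\qquad w=x-(a-\Delta)y .
\]
Then $Pw=Px-(a+\Gamma)y=0$, so $w\in\mathcal S^\perp$. Adding the inequality of Lemma \ref{L:w} to $2h$ times that of Lemma \ref{L:y} gives
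\begin{equation}\label{E:sum}
\sum_{i\in\mathcal I}\lambda_i^{2s}\left[w_i^2+2h(v_i-g)y_i^2\right]
\le\delta\left[1-\left(a-\tfrac h2\right)y^T\Gamma y\right]\le\delta .
\end{equation}

Fix $i\in\mathcal I$ and let $u=v_i-\rho$. Then $v_i-g=u+\eta$, $u>-h/2$, and $x_i=w_i+(h-u)y_i$. By the Cauchy--Schwarz inequality,
\[
(v_i-g)x_i^2\le\left[u+\eta+\frac{(h-u)^2}{2h}\right]\left[w_i^2+2h(v_i-g)y_i^2\right].
\]
The first bracket equals
\[
\eta+\frac h2+\frac{u^2}{2h}\le2h\left(1+\frac u{2h}\right)^2
\le2h\left(1+\frac u\theta\right)^s=\frac{2h\lambda_i^{2s}}{\theta^s}.
\]
The first inequality here uses $\eta\le h/2$ and $u>-h/2$. The second is Bernoulli's inequality with exponent $s/2\ge1$.

Summing over $\mathcal I$ and using (\ref{E:sum}), we obtain
\[
\eta=x^TJx-g\le\sum_{i\in\mathcal I}(v_i-g)x_i^2\le\frac{2h\delta}{\theta^s}.
\]
That is, $\theta^s\min\{\rho/h,1\}\le4\delta$. If $\rho\ge h$, then $\theta^s\le4\delta$. Otherwise, $\theta^s-1\le s\theta^{s-1}\rho=\theta^s\rho/h\le4\delta$. This proves (\ref{E:powerLr}).
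\end{proof}

\subsection{Proof of Theorem \ref{T:avg}}

The passage from deterministic to Gaussian bounds follows \cite[Section 10]{HMT}. We need two known results. The first is the squared Chevet inequality from the appendix of \cite{FTU}.

\begin{proposition}\label{P:chevet}
For fixed matrices $S,C$ and a standard Gaussian matrix $\Omega$,
\[
\mathbb E\|S\Omega C\|^2\le\left(\|S\|\|C\|_F+\|S\|_F\|C\|\right)^2 .
\]
\end{proposition}

The second collects facts from \cite[Section 10.1 and Appendix A]{HMT}. For $r=1$ they are standard facts about a chi-squared variable.

\begin{proposition}\label{P:pinv}
Let $G_1$ be an $r\times(r+p)$ standard Gaussian matrix with $p\ge2$, and let $t\ge1$. Then
\[
\mathbb E(G_1G_1^T)^{-1}=\frac I{p-1},\qquad
\Pr\left\{\|G_1^\dagger\|\ge\frac{{\rm e}\sqrt{r+p}}{p+1}\,t\right\}\le t^{-(p+1)} .
\]
If $p\ge4$, then also $\Pr\{\|G_1^\dagger\|_F\ge t\sqrt{12r/p}\}\le4t^{-p}$.
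\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:avg}]
Proposition \ref{P:pinv} gives $\mathbb E\|G_1^\dagger C\|_F^2=\|C\|_F^2/(p-1)$ for fixed $C$. Integrating its spectral tail bound gives
\[
\mathbb E\|G_1^\dagger\|^2\le\frac{{\rm e}^2(r+p)}{(p+1)^2}\left(1+\frac2{p-1}\right)=\kappa^2 .
\]
The matrices $G_1$ and $G_2$ are independent. Apply Proposition \ref{P:chevet} conditionally on $G_1$, and then the triangle inequality in $L^2$:
\begin{equation}\label{E:moment}
\left(\mathbb E\|SG_2G_1^\dagger C\|^2\right)^{1/2}\le\frac{\|S\|\|C\|_F}{\sqrt{p-1}}+\kappa\|S\|_F\|C\| .
\end{equation}
Take $S=\Lambda_2^s$ and $C=\Lambda_1^{1-s}$, and substitute into (\ref{E:det}).
\end{proof}

\subsection{Proof of Theorem \ref{T:avgpower}}

\begin{proof}
The first claim follows from (\ref{E:powerLr}) and (\ref{E:moment}) with $S=D$ and $C=I$. For $p=r+1$ we have $\kappa^2\le2{\rm e}^2/r$, so the Cauchy--Schwarz inequality gives
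\begin{equation}\label{E:16}
\left(1+\kappa\sqrt{n-r}\right)^2\le(1+2{\rm e}^2)\left(1+\frac{n-r}r\right)\le\frac{16n}r .
\end{equation}
Since $\|D\|_F^2\le n-r$, the bound is at most $1+64n/r\le65n/r$.
\end{proof}

\subsection{Proof of Theorem \ref{T:dev}}

We use Gaussian concentration \cite[Proposition 10.3]{HMT}.

\begin{proposition}\label{P:conc}
If $f$ is $\ell$-Lipschitz in the Frobenius norm and $\Omega$ is standard Gaussian, then $\Pr\{f(\Omega)>\mathbb Ef(\Omega)+\ell u\}\le{\rm e}^{-u^2/2}$ for $u\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:dev}]
Condition on $G_1$. The function $G_2\mapsto\|SG_2G_1^\dagger\|$ has Lipschitz constant at most $\|S\|\|G_1^\dagger\|$. By Propositions \ref{P:chevet} and \ref{P:conc},
\[
\|SG_2G_1^\dagger\|\le\|S\|\|G_1^\dagger\|_F+\left(\|S\|_F+u\|S\|\right)\|G_1^\dagger\|
\]
outside an event of probability at most ${\rm e}^{-u^2/2}$. By Proposition \ref{P:pinv}, the right side exceeds $\nu(S)$ with probability at most $4t^{-p}+t^{-(p+1)}$. Use $S=\Lambda_2^s$ in (\ref{E:det}) and $S=D$ in (\ref{E:powerLr}).
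\end{proof}

\subsection{Proof of Theorem \ref{T:worst}}

The projection of $G_2G_1^\dagger$ and the two-level spectrum used below come from the case $s=1$ in \cite{WC}. For $s\ge2$ the worst upper level is finite and depends on $t$.

\begin{proof}
Let $N=I-G_1^\dagger G_1$ and choose $R=G_1^\dagger-N(G_2N)^\dagger G_2G_1^\dagger$. Then $G_1R=I$ and
\[
T=(I-\mathcal P_{G_2N})G_2G_1^\dagger .
\]
The columns of $R$ and $N$ span $\mathbb R^{r+p}$. So $G^Tw=0$ holds exactly when $w^{(2)}$ is orthogonal to the range of $G_2N$ and $w^{(1)}=-T^Tw^{(2)}$. Since $T^T$ vanishes on that range, $\|T\|^2=Z$.

With this choice of $T$, the bounds (\ref{E:powerL}) and (\ref{E:powerLr}) give
\[
F(t)\le\Pr\{c_sZ>t^{s-1}(t-1)\},\qquad F_r(t)\le\Pr\{4Z>t^s-1\}.
\]
Also $F\le F_r$, by (\ref{E:rho}).

For the lower bound on $F$, take $\Lambda_1^2=\mu I$ with $\mu>t$, and $\Lambda_2=I$. Let $w$ attain the maximum in (\ref{E:Z}). Then $x=\Lambda^{-s}w$ belongs to $\mathcal S^\perp$, and
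\[
\|(X-L)x\|^2-t\|x\|^2=\left[(\mu-t)\mu^{-s}Z-(t-1)\right]\|w^{(2)}\|^2 .
\]
Hence $F(t)\ge\Pr\{(\mu-t)\mu^{-s}Z>t-1\}$. Taking the supremum over $\mu$ and using (\ref{E:scalar}) proves the formula for $F$.

If $s=1$, then (\ref{E:det}) gives $F_r(t)\le\Pr\{Z>t-1\}=F(t)$. If $s=2$, then (\ref{E:brp}) gives
\[
F_r(t+\tfrac12)\le\Pr\{Z>(2t-1)^2\}\le\Pr\{Z>4t(t-1)\}=F(t).\qedhere
\]
\end{proof}

\section{Study of examples}

The three examples are analytical, and the test matrix in each is standard Gaussian.

\paragraph{A flat tail.}
Apply BRP with $p=r+1$ to a matrix with $\Lambda_1=\lambda I$, $\lambda\ge1$, and $\Lambda_2=I$. Theorem \ref{T:avg} and (\ref{E:16}) give
\[
\mathbb E\|X-L_r\|^2\le1+\frac{16n}{r\lambda^2}.
\]
The same argument based on (\ref{E:Gu}) gives $1+\lambda^{-2}\mathbb E\|G_2G_1^\dagger\|_F^2=1+(n-r)/\lambda^2$. Its excess over the optimum is larger by a factor of order $r$. Even the bound $\lambda_{r+1}^2+\|X-L\|^2$ is at least $2$ here, however large $\lambda$ is.

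\paragraph{The number of products.}
Let $p=r+1$, $0<\varepsilon\le1$, $t=(1+\varepsilon)^2$ and $\zeta=t^s$. Theorem \ref{T:avgpower} and Markov's inequality give $F_r(t)\le0.1$ when $\zeta\ge650n/r$.

For the converse, let $e_1$ be the first coordinate vector. Taking $w=(I-\mathcal P_G)e_1$ in (\ref{E:Z}) shows that $1/(1+Z)\le\|\mathcal P_Ge_1\|^2$. The right side has mean $(2r+1)/n\le3r/n$, so $Z>n/(6r)-1$ with probability at least $1/2$. Moreover, $t^{s-1}(t-1)/c_s\le{\rm e}\zeta\log\zeta$, because $1-1/t\le\log t$. By Theorem \ref{T:worst}, $F(t)\ge1/2$ whenever ${\rm e}\zeta\log\zeta\le n/(6r)-1$.

Thus the least $s$ that gives error at most $(1+\varepsilon)\lambda_{r+1}$ with probability at least $0.9$ for every $X$ is
\[
s=(1+o(1))\,\frac{\log(n/r)}{2\log(1+\varepsilon)}\qquad(n/r\to\infty).
\]
This holds uniformly in $\varepsilon$, for both $L$ and $L_r$.

\paragraph{The matrix root.}
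Fix a positive diagonal $n\times n$ matrix $B$ with distinct entries, and let $X=B^{1/(2q+1)}$. In the power scheme of \cite{ZT}, the matrices $\tilde X=B$ and $\tilde L=BP$, where $P=\mathcal P_{B^2A_1}$, do not depend on $q$. As $q\to\infty$, the right sides of Theorems 2 and 4 of \cite{ZT} therefore tend to $1$. Meanwhile $X\to I$, and the output $\tilde L^{1/(2q+1)}$ tends to the partial isometry $Q$ in the polar decomposition of $BP$.

Since $B$ has finitely many invariant subspaces, the range of $P$ is almost surely not one of them. So some unit vector $w\in\ker P$ has $Q^Tw\ne0$. The vector $Q^Tw$ lies in the range of $P$, and hence
\[
\|I-Q\|^2\ge\|w-Q^Tw\|^2=1+\|Q^Tw\|^2>1 .
\]
Almost surely, then, the deterministic bound stated for the root fails on this family for all large $q$. By Fatou's lemma the average bound fails too. The proof in \cite{ZT} applies an inequality for projections of $X$ to the root, which is not such a projection. Neither (\ref{E:ZT}) nor the scheme (\ref{E:scheme}) is affected.

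\section{Conclusion}

The deterministic spectral bounds for BRP and the randomized SVD remain valid after truncation to the target rank, with no loss and no gap assumption. For the power scheme, the worst-case tail probability before truncation has an exact formula, and with $p=r+1$ truncation does not change the required number of products to leading order. We have not determined the best constant in (\ref{E:powerLr}), or the exact function $F_r$ for $s\ge2$.

\end{document}
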